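\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.1cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cp}{Cap}
\newcommand{\HH}{\mathbb H}

\begin{document}

\title{The Br\o ndsted--Rockafellar theorem for $\varepsilon$-subgradients in hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Br\o ndsted--Rockafellar theorem for approximate minimizers has a constructive version in geodesic spaces. We study its extension to arbitrary $\varepsilon$-subgradients in real hyperbolic space. In infinite dimension, the theorem holds for exactly two of the smooth, isometry-invariant vector transports that preserve geodesic velocities. Parallel transport is not one of them: for unit $\varepsilon$-subgradients with $\varepsilon\le1$, its worst-case error has a floor of exact order $\varepsilon^{2/3}$. In finite dimension the theorem holds for parallel transport, but in the worst case the number of exact proximal steps needed to get below a small multiple of this floor is exponential in the dimension.
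\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction, results and earlier work}

\subsection{Motivation, the full classical theorem and overview}
Inexact computations with a convex functional usually produce affine minorants that miss its graph by a small amount. One would like to know that the slope of such a minorant is close to a true subgradient at a nearby point. In Banach spaces this is guaranteed by the following result.

\begin{theorem*}[Br\o ndsted--Rockafellar \cite{BR}]
Let $\Phi$ be a proper convex lower semicontinuous functional on a real Banach space, let $\varepsilon,\lambda>0$, and let $\xi\in\partial_\varepsilon\Phi(u)$. Then there are $\hat u$ and $\hat\xi\in\partial\Phi(\hat u)$ with
\[
(a)\,\,\,\|u-\hat u\|\le\lambda\qquad\qquad(b)\,\,\,\|\hat\xi-\xi\|\le\frac\varepsilon\lambda .
\]
\end{theorem*}
\noindent
In a Hilbert space, Carlier \cite{C} obtains $\hat u$ from one evaluation of a resolvent. Dom\'inguez Corella and Villegas-Acu\~na \cite{DV} carried this construction to geodesically convex functionals on geodesic spaces, whenever proximal points exist. Their theorem concerns approximate minimizers, which is the case $\xi=0$. In a linear space this is no restriction, since one can subtract $\xi$ from $\Phi$. In a curved space there may be no nonconstant affine function to subtract, and $\xi$ and $\hat\xi$ lie in different tangent spaces.
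\smallbreak\noindent
We show that the restriction is a real one already in hyperbolic space, which is among the motivating examples of \cite{DV}. There every proper convex lower semicontinuous functional has proximal points, so the obstruction has nothing to do with their existence. Our results are the following.
\begin{itemize}
\item[(1)] \textbf{A rigidity theorem.} In infinite-dimensional hyperbolic space, the full theorem holds for exactly two of the invariant transports defined below (Theorem~\ref{thm1}). For each of the others, parallel transport included, the gradient of some smooth strongly convex functional stays uniformly away from the transport of a fixed vector on the whole space.
\smallbreak
\item[(2)] \textbf{The sharp error of parallel transport.} For $\varepsilon\le\|\xi\|$, one convex minimization achieves the error $\max\{\varepsilon/\lambda,(2\varepsilon^2\|\xi\|)^{1/3}\}$. In infinite dimension this is optimal up to an absolute constant (Theorem~\ref{thm2}).
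\smallbreak
\item[(3)] \textbf{An exponential lower bound.} In dimension $n<\infty$ the classical bounds hold (Proposition~\ref{P1}). Yet for $\varepsilon\le\|\xi\|$ and large $n$, reaching a small multiple of $(\varepsilon^2\|\xi\|)^{1/3}$ takes $e^{\Omega(n)}$ exact minimizations of convex perturbations of $\Phi$ in the worst case (Theorem~\ref{thm3}).
\end{itemize}
\smallbreak\noindent
On Hadamard manifolds, monotone vector fields and their $\varepsilon$-enlargements are formulated by means of parallel transport; see \cite{BBF}. A different response to the lack of affine functions, based on Busemann functions, is developed in \cite{BCM}. We know of no earlier proof or disproof of the full Br\o ndsted--Rockafellar theorem in this setting. The lower bounds for convex optimization in hyperbolic space in \cite{CB,Cr,W} concern minimization with a first-order oracle. The oracle used here is much stronger, as it returns the exact minimizer in one call.
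\smallbreak\noindent
Our examples rest on the failure of Brouwer's theorem in Hilbert space. Kakutani \cite{K} derived this failure from the shift, and it persists for Lipschitz maps and approximate fixed points \cite{BS,LS}. Those examples cannot be used directly, because we may choose only a convex function, and the non-gradient part of the problem is fixed by the geometry. We combine the shift with the creation and cancellation of critical points from Morse theory \cite{Mi}, in the manner of the Eilenberg swindle. Hiding a long path to obtain a query bound is an idea of Hirsch, Papadimitriou and Vavasis \cite{HPV}; Rubinstein \cite{R} used codes to implement it in the Euclidean norm.
\smallbreak\noindent
The results are stated in the rest of this section and proved in Section~\ref{proofs}. The construction behind all the lower bounds occupies Section~\ref{constr}.

\subsection{The results in hyperbolic space and some remarks}\label{Mr}
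For $2\le n\le\infty$, let $\HH^n$ be the real hyperbolic space of dimension $n$ and curvature $-1$. The space $\HH^\infty$ is modelled on $\ell^2$; see \cite[Chapter 2]{DSU}. We write $\log_u=\exp_u^{-1}$, and $P_{u\to v}$ for parallel transport along the geodesic from $u$ to $v$. Convexity always means geodesic convexity. Strongly convex means $\kappa$-strongly convex for some $\kappa>0$, and smooth means $C^\infty$. For $u\in\dom\Phi$ and $\varepsilon\ge0$, the set $\partial_\varepsilon\Phi(u)$ consists of the tangent vectors $\xi$ at $u$ such that
\[
\Phi(v)\ge\Phi(u)+\langle\xi,\log_uv\rangle-\varepsilon\quad\forall v,
\]
and $\partial\Phi:=\partial_0\Phi$.
\smallbreak\noindent
A \emph{profile} is a smooth function $b:[0,+\infty)\to\mathbb R$ with $b(0)=1$. It defines the transport
\[
T^b_{u\to v}\xi:=P_{u\to v}\big(\xi^\parallel+b(d(u,v))\,\xi^\perp\big),
\]
where $\xi^\parallel$ and $\xi^\perp$ are the components of $\xi$ parallel and orthogonal to $\log_uv$. Parallel transport has the profile $b\equiv1$. Apart from the regularity of $b$, every family of linear maps between tangent spaces that commutes with isometries and preserves the velocity of the connecting geodesic has this form. Indeed, the isometries fixing $u\ne v$ act on $(\log_uv)^\perp$ as the full orthogonal group.

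\subsubsection{The transports that satisfy the theorem}
\begin{theorem}\label{thm1}
For a profile $b$, the following are equivalent.
\begin{itemize}
\item[$(i)$] For every proper convex lower semicontinuous $\Phi:\HH^\infty\to\mathbb R\cup\{+\infty\}$, all $\varepsilon,\lambda>0$, $u\in\dom\Phi$ and $\xi\in\partial_\varepsilon\Phi(u)$, there are $\hat u$ and $\hat\xi\in\partial\Phi(\hat u)$ with
\begin{equation}\label{BRb}
(a)\,\,\,d(u,\hat u)\le\lambda\qquad\qquad(b)\,\,\,\|\hat\xi-T^b_{u\to\hat u}\xi\|\le\frac\varepsilon\lambda .
\end{equation}
\item[$(ii)$] For every smooth strongly convex $\Phi:\HH^\infty\to\mathbb R$, every $u\in\HH^\infty$ and every $\xi\in T_u\HH^\infty$,
\[
\inf_{v\in\HH^\infty}\|\nabla\Phi(v)-T^b_{u\to v}\xi\|=0 .
\]
\item[$(iii)$] Either $b(r)=r/\sinh r$ for all $r>0$, or $b(r)=\cosh r$ for all $r>0$.
\end{itemize}
\end{theorem}

\begin{remark}
The two profiles correspond to the two standard proofs in Hilbert space. The proof by Ekeland's principle \cite{E} uses that a constant vector field is a gradient. The proof by resolvents \cite{Min,C} uses that subtracting a constant field preserves monotonicity. Curvature separates these properties. The field $v\mapsto T^b_{u\to v}\xi$ is a gradient for $b(r)=r/\sinh r$, and a Killing field for $b(r)=\cosh r$. Parallel transport lies strictly between the two.
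\end{remark}

\subsubsection{The error of parallel transport}
\begin{theorem}\label{thm2}
There is an absolute constant $c_*>0$ with the following property. Let $u\in\HH^n$, $\xi\in T_u\HH^n$ and $0<\varepsilon\le\|\xi\|$.
\begin{itemize}
\item[$(a)$] Let $\Phi$ be proper, convex and lower semicontinuous with $\xi\in\partial_\varepsilon\Phi(u)$, and let $\lambda>0$. Put $r:=d(u,\cdot)$ and $\varrho:=\min\{\lambda,(\varepsilon/(2\|\xi\|))^{1/3}\}$. Then the point
\[
\hat u:=\argmin_{r(v)\le\varrho}\Big\{\Phi(v)+\varrho\|\xi\|\cosh r(v)-\frac{\sinh r(v)}{r(v)}\langle\xi,\log_uv\rangle\Big\}
\]
is well defined, and some $\hat\xi\in\partial\Phi(\hat u)$ satisfies
\[
\|\hat\xi-P_{u\to\hat u}\xi\|\le\max\Big\{\frac\varepsilon\lambda,\big(2\varepsilon^2\|\xi\|\big)^{1/3}\Big\}.
\]
\item[$(b)$] If $n=\infty$, there is a smooth strongly convex $\Phi$ such that $\xi\in\partial_\varepsilon\Phi(u)$ and
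\[
\|\nabla\Phi(v)-P_{u\to v}\xi\|>c_*\big(\varepsilon^2\|\xi\|\big)^{1/3}\quad\forall v\in\HH^\infty .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The term $\varepsilon/\lambda$ is needed as well. For $\lambda'>\lambda$, let $p:=\exp_u(-\lambda'\xi/\|\xi\|)$ and $\Phi:=(\|\xi\|+\varepsilon/\lambda')\,d(\cdot,p)$. Then $\xi\in\partial_\varepsilon\Phi(u)$, and every subgradient within distance $\lambda$ of $u$ has norm $\|\xi\|+\varepsilon/\lambda'$. Thus, in $\HH^\infty$, the bound in $(a)$ is optimal up to an absolute factor for all $\lambda>0$ and $0<\varepsilon\le\|\xi\|$.
\end{remark}

\subsubsection{Existence and construction in finite dimension}
The next statement follows from a fixed-point argument of the kind used for variational inequalities in \cite{N}.

\begin{proposition}\label{P1}
Statement $(i)$ of Theorem~\ref{thm1} holds for every profile if $\HH^\infty$ is replaced by a finite-dimensional Hadamard manifold.
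\end{proposition}
\noindent
To measure how hard it is to find the point $\hat u$, we give an algorithm access to a smooth strongly convex $\Phi$ through the \emph{proximal oracle}. A call consists of any proper convex lower semicontinuous $\Psi:\HH^n\to\mathbb R\cup\{+\infty\}$. The answer is the minimizer of $\Phi+\Psi$, together with the germ of $\Phi$ at that point. The algorithm knows $u$, $\xi$ and $\varepsilon$. It may be adaptive and randomized, and only its calls are counted.

\begin{theorem}\label{thm3}
There is an absolute constant $n_0$ such that the following holds, with $c_*$ as in Theorem~\ref{thm2}. Let $n_0\le n<\infty$, $u\in\HH^n$, $\xi\in T_u\HH^n$ and $0<\varepsilon\le\|\xi\|$. Suppose that, for every smooth strongly convex $\Phi$ with $\xi\in\partial_\varepsilon\Phi(u)$, an algorithm makes at most $J$ calls to the proximal oracle and returns, with probability at least $1/2$, a point $\hat u\in\HH^n$ with
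\[
\|\nabla\Phi(\hat u)-P_{u\to\hat u}\xi\|\le c_*\big(\varepsilon^2\|\xi\|\big)^{1/3}.
\]
Then $J\ge e^{n/2000}$.
\end{theorem}

\begin{remark}
Points with this property exist by Proposition~\ref{P1}. If $c_*$ is replaced by $2^{1/3}$, one call finds such a point, by Theorem~\ref{thm2}-$(a)$. Each proximal construction in \cite{DV} is a single call, whether it uses a power of the distance, a convex kernel or a ball constraint. So is the evaluation of all derivatives of $\Phi$ at a point $v$, by taking $\Psi=\iota_{\{v\}}$.
\end{remark}

\subsection{Two consequences}

\subsubsection{No estimate independent of the curvature}
Apply Theorem~\ref{thm2}-$(b)$ with $\|\xi\|=\varepsilon$, and multiply all distances by $\varepsilon$. This divides the norms of differentials by $\varepsilon$. We obtain, in the infinite-dimensional hyperbolic space of curvature $-\varepsilon^{-2}$, a unit $\varepsilon$-subgradient whose parallel transport is everywhere at distance more than $c_*$ from the gradient. Hence no error bound that tends to zero with $\varepsilon$ holds uniformly over Hadamard manifolds modelled on Hilbert space.

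\subsubsection{Enlargements of monotone vector fields}
In Hilbert space, the theorem extends to $\varepsilon$-enlargements of maximal monotone operators; see \cite{BSS}. The functional of Theorem~\ref{thm2}-$(b)$ satisfies
\[
\langle P_{u\to v}\xi-\nabla\Phi(v),\log_vu\rangle\ge-\langle\xi,\log_uv\rangle+\Phi(v)-\Phi(u)\ge-\varepsilon\quad\forall v .
\]
This says that $\xi$ belongs to the $\varepsilon$-enlargement of $\nabla\Phi$ at $u$, as defined in \cite{BBF}. The extension to enlargements, formulated with parallel transport, therefore fails in $\HH^\infty$ for a smooth strongly monotone gradient field.

\section{Proofs of the results in subsection \ref{Mr}}\label{proofs}

\subsection{Preliminaries and notation}
We use standard facts on complete $\operatorname{CAT}(0)$ spaces \cite{Ba}. The distance between two geodesics is a convex function, $\frac12d(u,\cdot)^2$ is $1$-strongly convex, and a proper strongly convex lower semicontinuous functional has a unique minimizer. Also, if $\Phi$ is proper and convex, $F$ is differentiable at $v\in\dom\Phi$, and $v$ is a local minimizer of $\Phi+F$, then $-\nabla F(v)\in\partial\Phi(v)$. This follows by restricting to geodesics issuing from $v$. The symbol $B(v,s)$ denotes an open ball, and $g$ the Riemannian metric.
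\smallbreak\noindent
Given $u$, $\xi$ and $b$, put
\[
r(v):=d(u,v),\qquad \ell(v):=\langle\xi,\log_uv\rangle,\qquad Z(v):=T^b_{u\to v}\xi .
\]
On any Hadamard manifold, $Z$ is continuous and $\langle Z(v),\log_vu\rangle=-\ell(v)$. Consequently, if $\xi\in\partial_\varepsilon\Phi(u)$ and $v\ne u$, then
\begin{equation}\label{key}
Z(v)-\mu\nabla r(v)\in\partial\Phi(v)\quad\implies\quad\mu\,r(v)\le\varepsilon ,
\end{equation}
because $\Phi(u)\ge\Phi(v)-\ell(v)+\mu r(v)\ge\Phi(u)-\varepsilon+\mu r(v)$.
\smallbreak\noindent
In $\HH^n$, put $h:=\ell/r$ and $\Delta(r):=b(r)\sinh r-r$. In polar coordinates one sees that $P_{u\to v}\xi^\parallel=h\nabla r$ and $P_{u\to v}\xi^\perp=\sinh r\,\nabla h$. Hence
\begin{equation}\label{Z}
Z=h\nabla r+b(r)\sinh r\,\nabla h=\nabla\ell+\Delta(r)\nabla h .
\end{equation}
The functions $L:=h\sinh r$ and $\cosh r$ are restrictions of linear forms in the hyperboloid model. They are therefore smooth, and
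\begin{equation}\label{lin}
\Hess L=L\,g,\qquad \Hess\cosh r=(\cosh r)\,g .
\end{equation}

\subsection{The family of counterexamples}
Let $4\le n\le\infty$ and $\|\xi\|=1$. Put $Y:=\xi^\perp\subset T_u\HH^n$, and fix a unit vector $e'\in Y$. A \emph{chain} is a sequence $q_0,\dots,q_N$ with $N\ge1$, or an infinite sequence $q_0,q_1,\dots$ (then $N=\infty$), of unit vectors of $Y$ orthogonal to $e'$ such that
\[
|\langle q_i,q_k\rangle|\le1/20\quad\forall i\ne k .
\]
Its \emph{arcs} are the ordered pairs $(q_k,q_{k+1})$. For $y\in Y$, let $\Cp(y)$ be the set of unit vectors $q$ with $\langle q,y\rangle>|y|/2$. Two finite chains \emph{agree near $y$} if they have the same first vector, neither has its last vector in $\Cp(y)$, and they have the same arcs with at least one end in $\Cp(y)$.
\smallbreak\noindent
We assume that the profile $b$ and the numbers $M\ge1$ and $0<R\le M$ satisfy
\begin{equation}\label{H}
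\begin{gathered}
|\Delta(r)|\le MR^2r\ \text{ on }[0,4R],\qquad|\Delta^{(i)}(r)|\le MR^{3-i}\ \text{ on }[R/2,2R]\ \text{ for }i=1,2,3,\\
|\Delta'(R)|\ge R^2/M,\qquad|\cosh R-b(R)|\ge R^2/M .
\end{gathered}
\end{equation}
The following proposition is proved in Section~\ref{constr}.

\begin{proposition}\label{P2}
Under \eqref{H}, there are constants $\delta\in(0,1)$ and $C_*\ge1$ depending only on $M$, and for every chain a smooth strongly convex $\Phi:\HH^n\to\mathbb R$, with the following properties.
\begin{itemize}
\item[$(a)$] $\xi\in\partial_{C_*R^3}\Phi(u)$.
\item[$(b)$] For each $v\in\HH^n$ there is $y_v\in Y$, independent of the chain, such that $\|\nabla\Phi(v)-Z(v)\|\le\delta^2R^2$ implies $N<\infty$ and $q_N\in\Cp(y_v)$.
\item[$(c)$] For each call $\Psi$ to the proximal oracle there is $y_\Psi\in Y$, independent of the chain, such that finite chains that agree near $y_\Psi$ give the same answer.
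\end{itemize}
\end{proposition}

\subsection{Proof of Proposition \ref{P1}}\label{fix}
Let $K$ be the closed ball with centre $u$ and radius $2\lambda$. Put $\kappa:=\varepsilon/\lambda^2$ and $\tilde\Phi:=\Phi+\iota_K+\frac\kappa2r^2$. For $\tau>0$, let $\prox_\tau(v)$ be the minimizer of $\tilde\Phi+\frac1{2\tau}d(\cdot,v)^2$. We first check that
\begin{equation}\label{contr}
(1+\tau\kappa)\,d\big(\prox_\tau(v_1),\prox_\tau(v_2)\big)\le d(v_1,v_2).
\end{equation}
Let $p_i:=\prox_\tau(v_i)$, so that $x_i:=\tau^{-1}\log_{p_i}v_i\in\partial\tilde\Phi(p_i)$, and suppose that $p_1\ne p_2$. The convex function $s\mapsto d(\exp_{p_1}sx_1,\exp_{p_2}sx_2)$ has at $0$ the derivative
\[
-\frac{\langle x_1,\log_{p_1}p_2\rangle+\langle x_2,\log_{p_2}p_1\rangle}{d(p_1,p_2)}\ge\kappa\,d(p_1,p_2),
\]
by the $\kappa$-strong convexity of $\tilde\Phi$. Evaluating it at $s=\tau$ gives \eqref{contr}.
\smallbreak\noindent
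Define the continuous mapping $S_\tau:K\to K$ by $S_\tau(v):=\prox_\tau(\exp_v\tau Z(v))$. If $\hat u$ is a fixed point, then $Z(\hat u)\in\partial\tilde\Phi(\hat u)$, and therefore
\[
\hat\xi:=Z(\hat u)+\kappa\log_{\hat u}u\in\partial(\Phi+\iota_K)(\hat u).
\]
Applying \eqref{key} to $\Phi+\iota_K$ gives $\kappa r(\hat u)^2\le\varepsilon$, that is, $r(\hat u)\le\lambda$. Thus $\hat u$ is interior to $K$, so $\hat\xi\in\partial\Phi(\hat u)$. Moreover $\|\hat\xi-Z(\hat u)\|=\kappa r(\hat u)\le\varepsilon/\lambda$. Hence every fixed point of $S_\tau$ yields \eqref{BRb}.
\smallbreak\noindent
Up to here the argument is also valid in $\HH^\infty$. In finite dimension $K$ is homeomorphic to a closed Euclidean ball, and Brouwer's theorem provides the fixed point. \hfill$\square$

\subsection{Proof of Theorem \ref{thm1}}
\emph{$(iii)\implies(i)$ for $b(r)=\cosh r$.} By \eqref{Z}, $Z=\cosh r\,\nabla L-L\,\nabla\cosh r$. By \eqref{lin}, its covariant derivative is
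\[
\nabla_xZ=\langle\nabla\cosh r,x\rangle\nabla L-\langle\nabla L,x\rangle\nabla\cosh r ,
\]
which is skew-symmetric in $x$. Both $Z$ and $\nabla Z$ are bounded on the ball $K$ of Subsection~\ref{fix}. The differential of $v\mapsto\exp_v\tau Z(v)$ sends a unit vector $x$ to the value at time $1$ of the Jacobi field with initial data $(x,\tau\nabla_xZ)$, along a geodesic of speed $\tau\|Z(v)\|$. In a parallel frame this value is $x+\tau\nabla_xZ+O(\tau^2)$, which has norm $1+O(\tau^2)$, uniformly on $K$. By \eqref{contr}, $S_\tau$ is a strict contraction of $K$ for small $\tau$. Its fixed point yields \eqref{BRb}.
\smallbreak\noindent
\emph{$(iii)\implies(i)$ for $b(r)=r/\sinh r$.} Now $Z=\nabla\ell$, and $u$ is an $\varepsilon$-minimizer of $\Phi-\ell$. Ekeland's principle gives $\hat u$ with $d(u,\hat u)\le\lambda$ and
\begin{equation}\label{ek}
\Phi(v)-\Phi(\hat u)\ge\ell(v)-\ell(\hat u)-\frac\varepsilon\lambda d(v,\hat u)\quad\forall v .
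\end{equation}
Let $\mathcal K$ be the cone of all $(x,s)\in T_{\hat u}\HH^\infty\times\mathbb R$ such that $\Phi(\exp_{\hat u}tx)\le\Phi(\hat u)+ts$ for some, and hence for all sufficiently small, $t>0$. The midpoint of $\exp_{\hat u}tx_1$ and $\exp_{\hat u}tx_2$ is $\exp_{\hat u}(t(x_1+x_2)/2+o(t))$. So the convexity of $\Phi$ implies that the closure of $\mathcal K$ is convex. By \eqref{ek}, this closure misses the open convex cone
\[
\big\{(x,s):\ s<\langle Z(\hat u),x\rangle-\tfrac\varepsilon\lambda\|x\|\big\}.
\]
The latter projects onto the whole tangent space, so a separating hyperplane is the graph of a linear form $\langle\hat\xi,\cdot\rangle$. The two sides of the separation state that $\hat\xi\in\partial\Phi(\hat u)$ and $\|\hat\xi-Z(\hat u)\|\le\varepsilon/\lambda$.
\smallbreak\noindent
\emph{$(i)\implies(ii)$.} If $\Phi$ is smooth and $\kappa$-strongly convex, then Young's inequality gives
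\begin{equation}\label{young}
\xi\in\partial_\varepsilon\Phi(u)\quad\text{whenever}\quad\varepsilon\ge\frac{\|\nabla\Phi(u)-\xi\|^2}{2\kappa}.
\end{equation}
It suffices to let $\lambda\to+\infty$ in $(i)$.
\smallbreak\noindent
\emph{$(ii)\implies(iii)$.} Suppose that some $R>0$ satisfies $\Delta'(R)\ne0$ and $b(R)\ne\cosh R$. Then \eqref{H} holds for a large $M$. Proposition~\ref{P2}-$(b)$, applied to an infinite orthonormal chain, contradicts $(ii)$.
\smallbreak\noindent
Hence $b=\cosh$ on the open set $O:=\{r>0:\Delta'(r)\ne0\}$. It follows that $\Delta'(r)=2\sinh^2r$ on $O$, so $O$ is also closed in $(0,+\infty)$. If $O=(0,+\infty)$, then $b=\cosh$. If $O=\emptyset$, then $\Delta\equiv0$ and $b(r)=r/\sinh r$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
We start with $(a)$. Here $b\equiv1$, $\varrho<1$ and $2\|\xi\|\varrho^2\le\varepsilon/\varrho$, and the asserted bound equals $\varepsilon/\varrho$. Let $\Psi_0:=\varrho\|\xi\|\cosh r-L$. By \eqref{lin}, $\Hess\Psi_0=\Psi_0g$, so the positive part $\Psi_0^+$ is convex on $\HH^n$. On $\{r\le\varrho\}$ we have $\Psi_0\ge\|\xi\|(\varrho-\tanh\varrho)>0$. Thus $\Psi_0$ is strongly convex on this ball, and $\hat u$ is well defined. By \eqref{Z},
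\[
-\nabla\Psi_0=Z-\mu_0\nabla r,\qquad\mu_0:=\varrho\|\xi\|\sinh r-h\,(\cosh r-1),
\]
where $\mu_0\nabla r$ is read as $0$ at $u$. Since $|h|\le\|\xi\|$ and $\cosh r-1\le\frac r2\sinh r$, we have on the ball
\[
0\le\mu_0\le\tfrac32\varrho\|\xi\|\sinh\varrho\le2\|\xi\|\varrho^2\le\varepsilon/\varrho .
\]
If $r(\hat u)<\varrho$, we take $\hat\xi:=-\nabla\Psi_0(\hat u)$.
\smallbreak\noindent
Suppose that $r(\hat u)=\varrho$. The function $V(s):=\inf_{r\le s}(\Phi+\Psi_0^+)$ is finite, convex and nonincreasing on $[0,+\infty)$. Let $-\nu\le0$ be a subgradient of $V$ at $\varrho$. Then $\Phi+\Psi_0^+\ge V(r)\ge V(\varrho)-\nu(r-\varrho)$, so $\hat u$ minimizes $\Phi+\Psi_0^++\nu r$ on $\HH^n$. Hence $\hat\xi:=Z(\hat u)-(\mu_0+\nu)\nabla r(\hat u)$ belongs to $\partial\Phi(\hat u)$, and \eqref{key} gives $0\le\mu_0+\nu\le\varepsilon/\varrho$.
\smallbreak\noindent
We turn to $(b)$. For $b\equiv1$ we have $\Delta(r)=\sinh r-r$, so \eqref{H} holds for all $R\in(0,1]$ with one absolute constant $M$. The constants $\delta$ and $C_*$ are then absolute. Apply Proposition~\ref{P2} to the vector $\xi/\|\xi\|$, an infinite orthonormal chain and
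\[
R:=\Big(\frac{\varepsilon}{C_*\|\xi\|}\Big)^{1/3}\le1,
\]
and multiply the resulting functional by $\|\xi\|$. This proves $(b)$ with $c_*:=\delta^2C_*^{-2/3}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}
After dividing $\Phi$, $\xi$, $\varepsilon$ and all calls by $\|\xi\|$, we may assume that $\|\xi\|=1$. We use Proposition~\ref{P2} with $M$ and $R$ as in Subsection~\ref{pf2}.
\smallbreak\noindent
The space $Y\cap e'^\perp$ has dimension $n-2$. By Hoeffding's inequality, two independent random sign vectors in it, normalized to length one, have inner product of modulus greater than $1/20$ with probability at most $2e^{-(n-2)/800}$. A union bound gives a set $\mathcal Q$ of $Q:=\lfloor e^{(n-2)/1600}\rfloor$ unit vectors, every ordering of which is a chain. Each $\Cp(y)$ contains at most five elements of $\mathcal Q$. Indeed, the sum of $k$ such elements has norm at least $k/2$ and at most $(k+k^2/20)^{1/2}$.
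\smallbreak\noindent
Fix $q_0\in\mathcal Q$ and order the other elements uniformly at random, so that $N=Q-1$. To \emph{inspect} an element of $\mathcal Q$ is to learn its predecessor and its successor, or that these do not exist. We simulate the algorithm by inspections. For a call $\Psi$, inspect all elements of $\mathcal Q\cap\Cp(y_\Psi)$. Either $q_N$ is among them and we stop, or Proposition~\ref{P2}-$(c)$ shows that the answer is determined by what we have learnt. When the algorithm returns $\hat u$, inspect $\mathcal Q\cap\Cp(y_{\hat u})$. By Proposition~\ref{P2}-$(a),(b)$, this procedure inspects $q_N$ with probability at least $1/2$. It makes at most $I:=5(J+1)$ inspections.
\smallbreak\noindent
Suppose that $I<Q/4$. After $i<I$ inspections that have missed $q_N$, our information is exactly that the chain contains a certain set of at most $2i$ arcs. These arcs split $\mathcal Q$ into at least $Q-2i$ directed paths. Conditionally on this information, the paths other than the one starting at $q_0$ appear in uniformly random order. The next inspected element is therefore $q_N$ with probability at most $1/(Q-2i-1)\le1/(Q-2I)$. The total probability of inspecting $q_N$ is at most $I/(Q-2I)<1/2$, a contradiction. Hence $J+1\ge Q/20$, which gives $J\ge e^{n/2000}$ for large $n$. \hfill$\square$

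\section{The construction of the counterexamples}\label{constr}

\subsection{A vector field without approximate zeros}
By Ekeland's principle, the gradient of a smooth function that is bounded below on a Hilbert space takes arbitrarily small values. The next lemma shows that, in infinite dimension, adding a radial term can remove all approximate zeros, even when the resulting field points outward far from the origin.

\begin{lemma}\label{L1}
There are absolute constants $c_0,C_0>0$ and, for every chain, smooth functions $A,m:Y\to\mathbb R$ such that the field $G(y):=\nabla A(y)+m(y)\,y$ has the following properties.
\begin{itemize}
\item[$(a)$] $A$, $m$ and their first two derivatives are bounded by $C_0$, and $G(y)=y/|y|$ for $|y|\ge2$.
\item[$(b)$] If $|G(y)|<c_0$, then $N<\infty$ and $q_N\in\Cp(y)$.
\item[$(c)$] Finite chains that agree near $y_0$ give the same $A$ and $m$ on $B(y_0,1/50)$.
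\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ be the unit sphere of $Y$. We work with pairs $(\alpha,\beta)$ of smooth functions on $S$. The \emph{size} of a pair is the function $(|\nabla_S\alpha|^2+(1-\beta)^2)^{1/2}$. It vanishes exactly at the critical points of $\alpha$ where $\beta=1$, and the pair $(0,0)$ has size $1$. We shall deform the pair
\[
\mathsf I:=\big(-\langle\theta,q_0\rangle,\ 1+\langle\theta,q_0\rangle\big),\qquad\theta\in S,
\]
into $(0,0)$, keeping the size bounded below except near $q_N$.
\smallbreak\noindent
\emph{Step 1: creating a minimum and a saddle.} Let $q\in S$ be orthogonal to $e'$. On the hemisphere $\langle\theta,q\rangle>0$ we use the chart $\zeta:=100(\theta-\langle\theta,q\rangle q)$, and we put $s:=\langle\zeta,e'\rangle=100\langle\theta,e'\rangle$. Functions supported in $|\zeta|\le8$ are extended by zero to $S$. Their supports lie within distance $1/10$ of $q$.
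\smallbreak\noindent
Fix a smooth function $[0,+\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty)$. Let $\chi_t(\zeta)$ be its value at $|\zeta|/t$, and put $\tilde\chi_t(\zeta):=\chi_t(\zeta-e')$. Fix a smooth $\varphi:\mathbb R\to\mathbb R$ with $\varphi(s)=s^2$ for $|s|\le1/2$, $\varphi'>0$ on $(0,1)$, and $\varphi'<0$ outside $[0,1]$. Set
\[
f_0:=|\zeta-se'|^2-s,\qquad f_1:=|\zeta-se'|^2+\varphi(s),\qquad\beta_*:=2\chi_{1/16}+2\tilde\chi_{1/16}.
\]
Let $\mathsf C_q(\tau)$, $\tau\in[0,1]$, be the piecewise linear path through the six pairs
\[
(0,0),\quad(\chi_4f_0,0),\quad(\chi_4f_0,2\chi_1),\quad(\chi_4f_1,2\chi_1),\quad(\chi_4f_1,\beta_*),\quad\big((\chi_{1/8}+\tilde\chi_{1/8})f_1,\beta_*\big).
\]
Along this path, $\beta=1$ forces $|\zeta|<2$, where $\chi_4=1$. The size does not vanish on any of the five segments, for the following reasons.
\begin{itemize}
\item On the first, $\beta=0$.
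\item On the second, $f_0$ has no critical point.
\item On the third, the critical points of a convex combination of $f_0$ and $f_1$ lie on $[0,e']$, where $\beta=2$.
\item On the fourth, the critical points of $f_1$ are $0$ and $e'$, where $\beta=2$.
\item On the fifth, $\beta=1$ forces $|\zeta|$ or $|\zeta-e'|$ to lie in $(1/16,1/8)$. There $\alpha=f_1$ has no critical point.
\end{itemize}
The final pair is $\mathsf C_q(1)=\mathsf P_q+\mathsf N_q$, where
\[
\mathsf P_q:=(\chi_{1/8}|\zeta|^2,\,2\chi_{1/16}),\qquad\mathsf N_q:=(\tilde\chi_{1/8}f_1,\,2\tilde\chi_{1/16}).
\]
For every $q$, the pair $\mathsf P_q$ is supported in $\{s\le1/4\}$ and $\mathsf N_q$ is supported in $\{s\ge3/4\}$.
\smallbreak\noindent
Consider also the piecewise linear path from $\mathsf I$ through $(-\langle\theta,q_0\rangle,2\chi_{1/16})$ to $\mathsf P_{q_0}$, using the chart at $q_0$. On its first segment, the critical points of $\alpha$ are $q_0$ and $-q_0$, where $\beta=2$ and $\beta=0$. On its second segment, $\beta=1$ forces $1/16<|\zeta|<1/8$, where $\alpha$ has positive derivative with respect to $|\zeta|$. So the size does not vanish on this path either.
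\smallbreak\noindent
On both paths, the size is a fixed continuous function of the time and of the point $(\langle\theta,q\rangle,\langle\theta,e'\rangle)$ of the closed unit disc, with $q=q_0$ for the second path. Every point of the disc occurs, since $\dim Y\ge3$. By compactness, the size is at least an absolute constant $c_0\in(0,1]$. The same bound holds for $\mathsf P_q$ and $\mathsf N_q$ separately, as their supports are disjoint.
\smallbreak\noindent
\emph{Step 2: shifting the minima.} For $\tau\in[0,1]$, let $q_k(\tau)$ be the unit vector in the direction of $\cos(\pi\tau/2)q_k+\sin(\pi\tau/2)q_{k+1}$. Before normalization, these vectors have squared norms at least $19/20$ and pairwise inner products at most $1/2+1/10$. Thus $|q_i(\tau)-q_k(\tau)|>4/5$ for $i\ne k$.
\smallbreak\noindent
We first follow the path from $\mathsf I$ to $\mathsf P_{q_0}$. Then we follow, in this order, the four paths
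\begin{equation}\label{moves}
\mathsf P_{q_0}+\sum_{1\le k<N}\mathsf C_{q_k}(\tau),\qquad
\sum_{0\le k<N}\mathsf P_{q_k(\tau)}+\sum_{1\le k<N}\mathsf N_{q_k},\qquad
\mathsf P_{q_N}+\sum_{1\le k<N}\mathsf C_{q_k}(1-\tau),\qquad
(1-\tau)\mathsf P_{q_N},
\end{equation}
where $\mathsf P_{q_N}:=(0,0)$ if $N=\infty$. Each path starts where the previous one ends, and the last one ends at $(0,0)$. In each expression, the supports of the summands are separated by an absolute positive distance and move with bounded speed. Near any $(\tau,\theta)$, therefore, at most one summand is nonzero. It follows that the size is at least $c_0$, except on the support of $\mathsf P_{q_N}$ during the last path.
\smallbreak\noindent
The whole deformation consists of a fixed number of smooth pieces. Reparametrize them, in the same way for all chains, so that they are stationary near their ends and together fill the time interval $[1,2]$. We obtain a smooth family $(\alpha_t,\beta_t)_{t>0}$, equal to $\mathsf I$ for $t\le1$ and to $(0,0)$ for $t\ge2$. Its derivatives in $(t,\theta)$ up to order three are bounded by an absolute constant.
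\smallbreak\noindent
\emph{Step 3: the field.} For $y=t\theta$ with $t>0$ and $\theta\in S$, define
\[
A(y):=t\,\alpha_t(\theta),\qquad m(y):=\frac{1-\beta_t(\theta)-\partial_t\big(t\,\alpha_t(\theta)\big)}{t}.
\]
For $t\le1$ these formulas give $A(y)=-\langle y,q_0\rangle$ and $m=0$, so both functions extend smoothly to the origin. For $t\ge2$ they give $A=0$ and $m=1/t$. Moreover,
\[
G(t\theta)=\nabla_S\alpha_t(\theta)+\big(1-\beta_t(\theta)\big)\theta ,
\]
so $|G(t\theta)|$ is the size of $(\alpha_t,\beta_t)$ at $\theta$. This proves $(a)$ and $(b)$.
\smallbreak\noindent
For $(c)$, let $y=t\theta\in B(y_0,1/50)$. Until the paths \eqref{moves} begin, the construction depends only on $q_0$. We may therefore assume that $t\ge1$, and then $|\theta-y_0/|y_0||\le1/25$. If a summand in \eqref{moves} with subscript $q$ has $\theta$ in its support, then $|q-y_0/|y_0||\le0.14$. For $q=q_k$ this gives $q_k\in\Cp(y_0)$. The vector $q=q_k(\tau)$ has inner product at least $\sqrt{19/40}>0.68$ with one of $q_k,q_{k+1}$, and that vector then belongs to $\Cp(y_0)$. Chains that agree near $y_0$ thus have the same nonzero summands on $B(y_0,1/50)$.
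\end{proof}

\subsection{Proof of Proposition \ref{P2}}
Below, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. We shall choose parameters $\gamma,\eta,\Lambda,\delta$ in this order, each depending only on $M$. Once $\gamma$, $\eta$ or $\Lambda$ is fixed, $c$ and $C$ may depend on it. They never depend on $\delta$.
\smallbreak\noindent
In the normal coordinates $w=\log_uv$, the metric is
\[
g=|dw|^2+\frac{\sinh^2r-r^2}{r^4}\big(r^2|dw|^2-\langle w,dw\rangle^2\big).
\]
The coefficient is an entire function of $r^2=|w|^2$. Hence the Christoffel form $\Gamma$ vanishes at $0$, and $\Gamma$ and its derivative are bounded on balls, independently of $n$. We use this together with the formula $\Hess F=D^2F-DF\circ\Gamma$. In particular, on $B(u,4R)$ the form $\Hess\ell$ is bounded by $CR$ and is $C$-Lipschitz in $w$.

\subsubsection{A local normal form}
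Define
\[
s_0:=\sign(\cosh R-b(R)),\qquad e:=s_0\xi,\qquad p:=\exp_u(Re),\qquad j:=1-\langle e,w\rangle/r .
\]
Put also $a(r):=s_0\Delta'(r)$ and $s_1:=\sign a(R)$. Since $h=s_0(1-j)$, formula \eqref{Z} becomes
\begin{equation}\label{nf}
Z=\nabla H+a(r)\,j\,\nabla r,\qquad H:=\ell-s_0\Delta(r)j=s_0\big(r-j\,b(r)\sinh r\big).
\end{equation}
At $p$ we have $j=0$, $\nabla j=0$, $\Hess j=(g-dr^2)/\sinh^2R$ and $\Hess r=\coth R\,(g-dr^2)$. Define $f$ by $f(R)=0$ and $f'(r)=s_1a(r)(r-R)/R$. Then \eqref{H} gives
\[
\Hess\big(H+f(r)\big)(p)=\frac{|\cosh R-b(R)|}{\sinh R}\,(g-dr^2)+\frac{|a(R)|}{R}\,dr^2\ge cR\,g .
\]
Write $H+f(r)=\ell+F$, where $F:=f(r)-s_0\Delta(r)j$. The ball $B(p,R/2)$ is contained in $\{|w-Re|<R/2\}$. On the latter set $|D^iF|\le CR^{3-i}$ for $0\le i\le3$, by \eqref{H} and because $j$ is homogeneous of degree zero in $w$. So $\Hess(\ell+F)$ is $C$-Lipschitz there. We can therefore fix $\gamma\in(0,1/8]$ such that
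\begin{equation}\label{U}
\Hess(\ell+F)\ge cR\,g\quad\text{and}\quad s_1a(r)\ge cR^2\qquad\text{on }U:=B(p,2\gamma R).
\end{equation}
For $\eta\in(0,1)$, define on $B(p,R/2)$
\[
y:=\frac{w-\langle e,w\rangle e}{\eta\,r\sqrt{2-j}}\in Y,\qquad\sigma:=s_1\frac{r-R}{\eta^2R}-|y|^2 .
\]
Then $j=\eta^2|y|^2\le1$ and $w=r\big((1-j)e+\eta\sqrt{2-j}\,y\big)$, so $(r,y)$ is a chart. Let $\rho:=d(\cdot,p)$. By \eqref{nf} and the hyperbolic law of cosines,
\begin{equation}\label{chart}
\nabla(\ell+F)-Z=\eta^2a(r)\,\sigma\,\nabla r,\qquad\cosh\rho=\cosh(r-R)+\eta^2\sinh R\,\sinh r\,|y|^2 .
\end{equation}
If $|y|\le2$ and $|\sigma|\le1$, then $|r-R|\le5\eta^2R$, and hence $\rho\le C\eta R$. We fix $\eta$ so small that
\begin{equation}\label{eta}
|y|\le2\ \text{ and }\ |\sigma|\le1\quad\implies\quad\rho<\gamma R .
\end{equation}
On $B(p,R/2)$, the derivatives of $y$ and $\sigma$ of order $i=0,1,2$ are bounded by $CR^{-i}$. The coordinate vectors corresponding to unit directions in $Y$ have length at most $CR$.

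\subsubsection{The functional and the proof of $(a)$}
Let $\chi$ be a fixed smooth function of $\rho/(\gamma R)$ that equals $1$ on $U$ and is supported in $B(p,3\gamma R)$. With $A$ and $m$ from Lemma~\ref{L1}, and $0\le\delta<1$, define
\begin{equation}\label{Phi}
\Phi:=\ell+\chi\cdot\big(F+\delta R^3\psi\big)+\Theta(\rho),\qquad\psi:=A(y)-\tfrac12\,\sigma\,m(y).
\end{equation}
Here $\Theta$ is smooth and vanishes on $[0,\gamma R]$, while $\Theta''$ is nondecreasing and equals $\Lambda R$ on $[3\gamma R/2,2R]$. In particular, $\Theta(\rho)$ is smooth and convex. We claim that $\Lambda$ and $\Theta$ can be chosen, independently of $\delta$ and of the chain, so that
\begin{equation}\label{out}
\Hess\Phi\ge R\,g\quad\text{and}\quad\|\nabla\Phi-Z\|\ge R^2\qquad\text{outside }U .
\end{equation}
On $B(p,3R)\subseteq B(u,4R)$, \eqref{Z} and \eqref{H} give $\|Z-\nabla\ell\|\le|\Delta(r)|/\sinh r\le MR^2$. Together with the derivative bounds above and Lemma~\ref{L1}-$(a)$, this yields
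\[
\big\|\Hess\big(\Phi-\Theta(\rho)\big)\big\|\le CR,\qquad\big\|\nabla\big(\Phi-\Theta(\rho)\big)-Z\big\|\le CR^2\qquad\text{on }B(p,3R).
\]
For $\rho\ge2\gamma R$, on the other hand,
\[
\Theta'(\rho)\ge\frac{\Lambda R\rho}4\ge\frac{\Lambda\gamma R^2}2,\qquad\Hess\Theta(\rho)\ge\min\{\Theta''(\rho),\Theta'(\rho)\coth\rho\}\,g\ge\frac{\Lambda R}4\,g .
\]
A large $\Lambda$ thus gives \eqref{out} for $\rho<3R$. For $\rho\ge3R$ we have $\Phi=\ell+\Theta(\rho)$, and $\Hess\ell$ and $\nabla\ell-Z$ are bounded on every ball. It suffices to let $\Theta''$ grow fast enough beyond $2R$. This proves the claim.
\smallbreak\noindent
On $U$, \eqref{U} gives $\Hess\Phi\ge(c-C\delta)R\,g$. Hence $\Phi$ is $cR$-strongly convex on $\HH^n$ for all small $\delta\ge0$. At $u$ we have $\nabla\ell=\xi$ and $\rho=R$, and $\chi$ vanishes nearby. So $\|\nabla\Phi(u)-\xi\|=\Theta'(R)\le\Lambda R^2$, and $(a)$ follows from \eqref{young}.

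\subsubsection{Proof of $(b)$}
Set $y_v:=y(v)$ for $v\in U$, and $y_v:=0$ otherwise. Let $\delta>0$ and suppose that $\|\nabla\Phi(v)-Z(v)\|\le\delta^2R^2$. By \eqref{out}, $v\in U$. Write $\nabla\Theta(\rho)=\nu\,\nabla\cosh\rho$ at $v$, where $\nu\ge0$, and $\nu=0$ if $\rho<\gamma R$. The definition of $\psi$ gives, in the chart $(r,y)$,
\[
\nabla_y\psi=G(y)-\tfrac12\sigma\nabla m(y),\qquad|\partial_r\psi|\le C/R .
\]
Pairing $\nabla\Phi-Z$ with the coordinate vectors and using \eqref{chart}, we obtain
\begin{align}
\Big|2\nu\eta^2\sinh R\,\sinh r\;y+\delta R^3\big(G(y)-\tfrac12\sigma\nabla m(y)\big)\Big|&\le C\delta^2R^3,\label{ycomp}\\
\Big|\eta^2a(r)\sigma+\nu\sinh(r-R)+\nu\eta^2\sinh R\,\cosh r\,|y|^2\Big|&\le C\delta R^2 .\label{rcomp}
\end{align}
The quantities $|y|$, $|\sigma|$, $|G|$ and $|\nabla m|$ are at most $C$. So \eqref{ycomp} gives $\nu|y|\le C\delta R$, and hence $\nu R|y|^2\le C\delta R^2$. Next,
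\[
\sinh(r-R)=\vartheta\,(r-R)=\vartheta s_1\eta^2R\,(\sigma+|y|^2)\qquad\text{for some }\vartheta\in[1,C].
\]
Substituting this into \eqref{rcomp} and absorbing the terms that contain $\nu|y|^2$, we find
\[
\big(s_1a(r)+\nu\vartheta R\big)\,|\sigma|\le C\delta R^2 .
\]
By \eqref{U}, $|\sigma|\le C\delta$, and so $|\sigma|\le1$ for small $\delta$. Dividing \eqref{ycomp} by $\delta R^3$ now yields
\[
|\nu'y+G(y)|\le C\delta ,
\]
where $\nu'$ is a positive multiple of $\nu$. If $|y|\le2$, then $\nu'=0$ by \eqref{eta}. If $|y|\ge2$, then $G(y)$ is a positive multiple of $y$. In both cases $|G(y)|\le C\delta$. For small $\delta$ this is less than $c_0$, and Lemma~\ref{L1}-$(b)$ gives the conclusion.

\subsubsection{Proof of $(c)$}
Let $\Phi^0$ be the functional \eqref{Phi} with $\delta=0$. It does not depend on the chain. Let $v^0$ and $v$ be the minimizers of $\Phi^0+\Psi$ and $\Phi+\Psi$. The functional $\Phi^0$ is $cR$-strongly convex and $\Phi-\Phi^0$ is $C\delta R^2$-Lipschitz, so
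\[
\frac{cR}2\,d(v,v^0)^2\le(\Phi^0+\Psi)(v)-(\Phi^0+\Psi)(v^0)\le C\delta R^2\,d(v,v^0).
\]
Thus $v$ lies in a ball $W:=B(v^0,C\delta R)$ that does not depend on the chain.
\smallbreak\noindent
If $W$ misses the support of $\chi$, then $\Phi=\Phi^0$ on $W$, and we set $y_\Psi:=0$. Otherwise, for small $\delta$, we have $W\subseteq B(p,R/2)$. Since $y$ is $C/R$-Lipschitz on this ball, for small $\delta$ we also have $y(W)\subseteq B(y_\Psi,1/50)$, where $y_\Psi:=y(v^0)$.
\smallbreak\noindent
In either case, by Lemma~\ref{L1}-$(c)$, two chains that agree near $y_\Psi$ define functionals that coincide on the open set $W$. This set contains both minimizers. The minimizers are therefore equal, and so are the germs at that point.
\smallbreak\noindent
All the smallness conditions on $\delta$ depend only on $M$. Fixing $\delta>0$ accordingly completes the proof. \hfill$\square$

\begin{thebibliography}{99}

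\bibitem{Ba} M.~Ba\v c\'ak, \emph{Convex analysis and optimization in Hadamard spaces}, De Gruyter, 2014.

\bibitem{BBF} E.~E.~A. Batista, G.~C. Bento and O.~P. Ferreira, Enlargement of monotone vector fields and an inexact proximal point method for variational inequalities in Hadamard manifolds, \emph{J. Optim. Theory Appl.} 170 (2016); arXiv:1511.08301.

\bibitem{BCM} G.~C. Bento, J.~X. Cruz Neto and I.~D.~L. Melo, Busemann-coupling subdifferentials and Fenchel biconjugation on Hadamard manifolds, arXiv:2602.14258, 2026.

\bibitem{BS} Y.~Benyamini and Y.~Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, \emph{Proc. Amer. Math. Soc.} 88 (1983).

\bibitem{BR} A.~Br\o ndsted and R.~T. Rockafellar, On the subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal and B.~F. Svaiter, $\varepsilon$-enlargements of maximal monotone operators: theory and applications, in \emph{Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods}, Kluwer, 1999.

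\bibitem{C} G.~Carlier, Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport, \emph{SIAM J. Optim.} 33 (2023).

\bibitem{Cr} C.~Criscitiello, Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space, arXiv:2610.26815, 2026.

\bibitem{CB} C.~Criscitiello and N.~Boumal, Curvature and complexity: better lower bounds for geodesically convex optimization, \emph{Conference on Learning Theory}, 2023.

\bibitem{DSU} T.~Das, D.~Simmons and M.~Urba\'nski, \emph{Geometry and dynamics in Gromov hyperbolic metric spaces}, American Mathematical Society, 2017.

\bibitem{DV} A.~Dom\'inguez Corella and A.~Villegas-Acu\~na, The Br\o ndsted-Rockafellar theorem in geodesic spaces, arXiv:2606.00283, 2026.

\bibitem{E} I.~Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou and S.~A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989).

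\bibitem{K} S.~Kakutani, Topological properties of the unit sphere of a Hilbert space, \emph{Proc. Imp. Acad. Tokyo} 19 (1943).

\bibitem{LS} P.~K. Lin and Y.~Sternfeld, Convex sets with the Lipschitz fixed point property are compact, \emph{Proc. Amer. Math. Soc.} 93 (1985).

\bibitem{Mi} J.~Milnor, \emph{Lectures on the $h$-cobordism theorem}, Princeton University Press, 1965.

\bibitem{Min} G.~J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962).

\bibitem{N} S.~Z. N\'emeth, Variational inequalities on Hadamard manifolds, \emph{Nonlinear Anal.} 52 (2003).

\bibitem{R} A.~Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, \emph{IEEE Symposium on Foundations of Computer Science}, 2016.

\bibitem{W} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin, Geodesically convex optimization in hyperbolic space: matching lower bounds, arXiv:2610.12184, 2026.

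\end{thebibliography}

\end{document}
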